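# ON THE SCHEDULES OF PRECISION THAT ALLOW A BUNDLE METHOD TO STOP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Lipschitz convex function with a known lower bound is to be minimized from approximate values and subgradients, and the error may be chosen separately for each evaluation. We ask which lists of errors allow one to reach the usual stopping test of bundle methods. For small tolerances we answer this up to absolute constants, among deterministic methods whose number of evaluations is bounded independently of the dimension. The answer is a bound on one explicit series formed from the errors arranged in increasing order. The condition is sufficient for a proximal bundle method that needs only two cuts. It is necessary for every method of the class, even one that chooses its errors adaptively, and already for problems arising from Lagrangian relaxation. As consequences, we bound the least total work from above and below for any nonincreasing cost of an evaluation, and show that no method is economical at all levels of precision at once.

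**Key words.** Nonsmooth convex optimization, bundle methods, inexact oracle, stopping test, oracle complexity.

**AMS subject classifications.** 90C25, 90C60, 65K05.

## 1 Introduction

This paper concerns the problem

$$\min_x\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is convex and possibly nondifferentiable. Given $L,D>0$, let $\mathcal F$ be the class of convex functions on $\mathbb R^n$ such that

$$f\text{ is }L\text{-Lipschitz},\qquad f\ge 0,\qquad f(0)\le D.\tag{2}$$

The last two requirements are normalizations. They say that we know a lower bound for the optimal value and an upper bound for the value at the starting point, and that the two differ by $D$. The example to keep in mind is the Lagrangian dual function

$$f(x)=\max_\xi\{q(\xi)+\langle x,h(\xi)\rangle\mid \xi\in P\},\tag{3}$$

with $P$ compact and $q,h$ continuous. Here $L$ is a bound for $\|h\|$ on $P$, and any $\xi\in P$ with $h(\xi)=0$ supplies a lower bound.

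We use the model of approximate data of [10, 20]. An *evaluation at $z$ with error $\tilde\varepsilon\ge0$* returns $\tilde f\in\mathbb R$ and $y\in\mathbb R^n$ such that

$$\tilde f\ge f(z)-\tilde\varepsilon,\qquad f(x)\ge \tilde f+\langle y,x-z\rangle\quad\forall\,x\in\mathbb R^n.\tag{4}$$

In (3), this is what an $\tilde\varepsilon$-optimal $\xi$ provides. The smaller the error, the more the evaluation costs.

Bundle methods [9] stop at a point $x$ for which there are $d$ and $\varepsilon\ge 0$ with

$$d\in\partial_\varepsilon f(x),\qquad \frac1{2\gamma}\|d\|^2+\varepsilon\le\Delta_{\rm opt}.\tag{5}$$

We regard $\gamma>0$ and $\Delta_{\rm opt}>0$ as given. Solodov [20] showed, under monotonicity assumptions on the null steps, that a proximal bundle method reaches this test if the errors in its bundle eventually stay below a certain fraction of $\Delta_{\rm opt}$. That condition concerns the tail of an infinite sequence. An actual run is finite, and the condition does not tell how many of its evaluations must be that accurate, or how accurate the others must be. This leads to the following question.

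> *For which lists of errors $\tilde\varepsilon_1,\dots,\tilde\varepsilon_N$ can a point satisfying (5) be guaranteed?*

We call such a list a *schedule*. Let $\eta_1\le\eta_2\le\cdots$ be its entries smaller than $D$, arranged in increasing order and continued indefinitely by the value $D$. Define

$$S(\varepsilon):=\sum_{i=1}^\infty\frac{1}{i^2}\,\ln_+^2\frac{\eta_i}{\varepsilon},\qquad \kappa:=\frac{L^2}{\gamma\,\Delta_{\rm opt}}.\tag{6}$$

Throughout, the tolerance is small in the sense that

$$\kappa\ge 50,\qquad D\ge32\,\Delta_{\rm opt}.\tag{7}$$

We call a method *admissible* if it is deterministic and, for every $f\in\mathcal F$ and all answers satisfying (4), it stops at a point satisfying (5) after a number of evaluations that is bounded independently of $n$. It may choose each point and each error in view of all earlier answers. It need not exhibit $d$.

Our answer has two parts. First, every schedule with

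$$\eta_1\le \Delta_{\rm opt}/4,\qquad \kappa\,S(\Delta_{\rm opt}/4)\le 1/64\tag{8}$$

suffices for a simple proximal bundle method (Theorem 3). Second, for every admissible method there is a problem of the form (3) on which the schedule it uses satisfies

$$\eta_1<8\Delta_{\rm opt},\qquad \kappa\,S(8\Delta_{\rm opt})\le 5\cdot10^5\tag{9}$$

(Theorem 6). The two conditions differ only in absolute constants, which we have not tried to optimize. In particular, up to these constants, the worst case is not improved by choosing errors adaptively or by using them in any order other than the decreasing one.

Two consequences are drawn in Section 5, both under (7) and for admissible methods. If an evaluation with error $s$ costs $c(s)$, where $c$ is nonincreasing, then the least total cost is of order

$$\kappa\left(\int_{\Delta_{\rm opt}}^D\sqrt{c(s)}\,\frac{ds}{s}\right)^2,$$

up to a constant factor in the lower limit of integration (Corollary 7). Also, the number of evaluations with error at most $s$ can be minimized for any one $s$, but not for all $s$ together. The unavoidable excess is a factor of order $\ln\ln(D/\Delta_{\rm opt})$ (Corollary 8).

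Among earlier works on bundle methods with approximate data, [10] treats vanishing errors and [20] treats errors below a threshold. In [12], the error is bounded but unknown, and the method is asymptotically optimal to within that error. A unified analysis is given in [17], and oracles with accuracy on demand are studied in [16]. These papers give sufficient conditions for convergence. Complexity bounds for proximal bundle methods with exact data are given in [11, 5, 13], and [13] includes bounds for tests of the type (5). Small gradients of the Moreau envelope, a closely related goal, are obtained in [4] from unbiased stochastic subgradients by the recursive regularization of [1]. See [6] for upper and lower bounds in the smooth stochastic case. The total cost of oracles with adjustable accuracy is studied in [21, 18], with accuracy in the objective value as the goal. We do not know of an earlier necessary and sufficient condition on the whole schedule, or of a lower bound for (5) that accounts for evaluations of different accuracies.

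Several tools are borrowed. Steadily increasing regularization is the idea of [1, 4]. Stability centers placed between the old center and the trial point occur in [2], and related averaging occurs in [15]. The lower bound uses the resisting oracle of [14] and the adaptive bisection of Birman and Solomyak [3]. The allocation of work in Corollary 7 is the square-root rule familiar from multilevel Monte Carlo methods [7].

We write $\|\cdot\|$ for the Euclidean norm, $\ln_+t=\max\{0,\ln t\}$ with $\ln_+0=0$, and

$$\partial_\varepsilon f(x)=\{d\mid f(\zeta)\ge f(x)+\langle d,\zeta-x\rangle-\varepsilon\ \ \forall\,\zeta\}.$$

We shall need the inequalities of Hardy and Copson [8, Theorems 326 and 331]. For nonnegative numbers $\alpha_i$ and $p>1$,

$$\sum_{i\ge1}\Big(\frac1i\sum_{r\le i}\alpha_r\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_{i\ge1}\alpha_i^p,\qquad \sum_{i\ge1}\Big(\sum_{r\ge i}\frac{\alpha_r}r\Big)^2\le4\sum_{i\ge1}\alpha_i^2.\tag{10}$$

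## 2 The Method

The method solves the usual proximal subproblem and permits the usual aggregation. It has no descent test. After every evaluation, the stability center moves a fraction $t_k$ of the way to the trial point, and the proximal parameter is divided by $1-t_k$. Since $f$ is never evaluated at the new center, we carry an upper estimate $\bar f_k$ of $f(x^k)$, updated by convexity.

The fractions $t_k$ are computed from the schedule. Evaluations with error $D$ or more are skipped, so let the schedule consist of $\eta_1,\dots,\eta_N<D$, with $\eta_{N+1}=D$. Given $\varepsilon>0$, we say that $b_1,\dots,b_N\ge0$ *cover the schedule at level $\varepsilon$* if

$$\eta_i\le\varepsilon\exp(B_{i-1}),\quad i=1,\dots,N+1,\qquad\text{where }B_i:=b_1+\dots+b_i,\ \ B_0:=0.\tag{11}$$

Lemma 2 gives an explicit choice of such numbers. For a parameter $p>1$, we set

$$\tilde\varepsilon_k:=\eta_{N+1-k},\qquad t_k:=1-\exp(-p\,b_{N+1-k}),\qquad k=1,\dots,N.\tag{12}$$

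Thus the least accurate evaluations come first.

**Algorithm 2.1** *Set $x^0:=0$, $\bar f_0:=D$, $\varphi_0:\equiv0$, $\gamma_0:=\gamma\prod_{k=1}^N(1-t_k)$ and $k:=0$.*

1. `Solve the proximal subproblem.`
   *Let $z^{k+1}$ minimize $\varphi_k(x)+\frac{\gamma_k}2\|x-x^k\|^2$ over $\mathbb R^n$. Set*
   $$d^k:=\gamma_k(x^k-z^{k+1}),\qquad l^a_k(x):=\varphi_k(z^{k+1})+\langle d^k,x-z^{k+1}\rangle.$$

2. `Form the certificate.`
   *Set*
   $$\varepsilon_k:=\bar f_k-l_k^a(x^k),\qquad \Delta_k:=\frac1{2\gamma_k}\|d^k\|^2+\varepsilon_k.$$
   *If $k=N$, stop.*

3. `Evaluate the function.`
   *Obtain $\tilde f_{k+1},y^{k+1}$ satisfying (4) at $z^{k+1}$ with error $\tilde\varepsilon_{k+1}$. Set*
   $$l_{k+1}(x):=\tilde f_{k+1}+\langle y^{k+1},x-z^{k+1}\rangle.$$

4. `Move the center.`
   *With $t=t_{k+1}$, set*
   $$x^{k+1}:=(1-t)x^k+tz^{k+1},\qquad \bar f_{k+1}:=(1-t)\bar f_k+t(\tilde f_{k+1}+\tilde\varepsilon_{k+1}),\qquad\gamma_{k+1}:=\frac{\gamma_k}{1-t}.$$

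5. `Update the model.`
   *Let $\varphi_{k+1}$ be the maximum of $l_k^a$, $l_{k+1}$, and any selection of the earlier pieces. Increase $k$ by one and return to Step 1.*

By construction, $\gamma_N=\gamma$. Since $\gamma_k\le\gamma$ for all $k$, one may also stop as soon as $\Delta_k\le\Delta_{\rm opt}$. The constant $L$ is not needed to run the algorithm with a given schedule.

## 3 Convergence Properties

The first lemma shows that the certificate is valid and describes how it changes in one iteration.

**Lemma 1** *Let $f\in\mathcal F$. Then $\varepsilon_k\ge0$ and $d^k\in\partial_{\varepsilon_k}f(x^k)$ for $k=0,\dots,N$. Moreover, $\Delta_0=D$, and for $k<N$,*

$$\gamma_{k+1}\Delta_{k+1}\le\gamma_k\Delta_k+(\gamma_{k+1}-\gamma_k)\tilde\varepsilon_{k+1}+2L^2t_{k+1}^2.\tag{13}$$

**Proof.** The optimality condition in Step 1 gives $d^k\in\partial\varphi_k(z^{k+1})$, so $l_k^a\le\varphi_k$. By (2), (4) and induction, $\varphi_k\le f$. By the same relations and convexity, $\bar f_k\ge f(x^k)$. Hence $\varepsilon_k\ge0$, and for all $x$,

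$$f(x)\ge l_k^a(x)=\bar f_k-\varepsilon_k+\langle d^k,x-x^k\rangle\ge f(x^k)-\varepsilon_k+\langle d^k,x-x^k\rangle.$$

This proves the first assertion. Since $d^0=0$ and $l_0^a\equiv0$, we have $\Delta_0=D$.

Substituting the definitions of $d^k$ and $l_k^a$ shows that

$$\Delta_k=\bar f_k-\min_x\Big\{\varphi_k(x)+\frac{\gamma_k}2\|x-x^k\|^2\Big\}.\tag{14}$$

Write $t=t_{k+1}$, $d=d^k$ and $y=y^{k+1}$. The affine function $\hat l=(1-t)l_k^a+t\,l_{k+1}$ lies below $\varphi_{k+1}$ and has slope $d+t(y-d)$. By (14) for the index $k+1$,

$$\Delta_{k+1}\le\bar f_{k+1}-\hat l(x^{k+1})+\frac1{2\gamma_{k+1}}\|d+t(y-d)\|^2.\tag{15}$$

Since $x^{k+1}-x^k=-td/\gamma_k$ and $x^{k+1}-z^{k+1}=(1-t)d/\gamma_k$, we have

$$l_k^a(x^{k+1})=\bar f_k-\varepsilon_k-\frac t{\gamma_k}\|d\|^2,\qquad l_{k+1}(x^{k+1})=\tilde f_{k+1}+\frac{1-t}{\gamma_k}\langle y,d\rangle.$$

Using $(1-t)/\gamma_k=1/\gamma_{k+1}$, we get

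$$\bar f_{k+1}-\hat l(x^{k+1})=(1-t)\varepsilon_k+t\tilde\varepsilon_{k+1}-\frac t{\gamma_{k+1}}\langle y-d,d\rangle.$$

The last term cancels the mixed term of the square in (15). Therefore

$$\Delta_{k+1}\le(1-t)\Delta_k+t\tilde\varepsilon_{k+1}+\frac{t^2}{2\gamma_{k+1}}\|y-d\|^2.$$

Both $y$ and $d$ are slopes of affine minorants of an $L$-Lipschitz function on $\mathbb R^n$, so $\|y-d\|\le2L$. Multiplying by $\gamma_{k+1}$ gives (13). ■

Next we relate covers to the series (6).

**Lemma 2** *Suppose that $\varepsilon>0$ and $\eta_1\le\varepsilon\le D$. Put $\theta_i:=\ln_+(\eta_i/\varepsilon)$. Then the numbers*

$$b_i:=\sum_{r\ge i}\frac{\theta_{r+1}}{r(r+1)},\qquad i=1,\dots,N,$$

*cover the schedule at level $\varepsilon$, and $\sum_ib_i^2\le4S(\varepsilon)$.*

**Proof.** The sequence $\{\theta_i\}$ is nondecreasing, so $b_i\ge\theta_{i+1}/i$. The sequence $\{b_i\}$ is nonincreasing, so $B_i\ge ib_i\ge\theta_{i+1}$. Together with $\theta_1=0$, this gives (11). The bound on $\sum b_i^2$ is the second inequality in (10), with $\alpha_r=\theta_{r+1}/(r+1)$. ■

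We can now prove sufficiency.

**Theorem 3** *Let $f\in\mathcal F$, $p>1$, $\varepsilon>0$ and $\eta_1\le\varepsilon\le D$. Let $b_1,\dots,b_N$ cover the schedule at level $\varepsilon$. Then Algorithm 2.1 with the parameters (12) ends with $d^N\in\partial_{\varepsilon_N}f(x^N)$ and*

$$\frac1{2\gamma}\|d^N\|^2+\varepsilon_N\le\frac p{p-1}\,\varepsilon+\frac{2p^2L^2}\gamma\sum_{i=1}^Nb_i^2.\tag{16}$$

*For the cover of Lemma 2, the last term is at most $8p^2L^2S(\varepsilon)/\gamma$. In particular, if (8) holds, then the choice $p=2$, $\varepsilon=\Delta_{\rm opt}/4$ yields (5).*

**Proof.** Summing (13), we obtain

$$\gamma\Delta_N\le\gamma_0D+\sum_{k=1}^N(\gamma_k-\gamma_{k-1})\tilde\varepsilon_k+2L^2\sum_{k=1}^Nt_k^2.$$

By (12), $\gamma_k=\gamma\exp(-pB_{N-k})$. Thus (11) says that

$$D\le\varepsilon(\gamma/\gamma_0)^{1/p},\qquad\tilde\varepsilon_k\le\varepsilon(\gamma/\gamma_k)^{1/p},\quad k=1,\dots,N.$$

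The function $s\mapsto(\gamma/s)^{1/p}$ is decreasing, so

$$\gamma_0D+\sum_{k=1}^N(\gamma_k-\gamma_{k-1})\tilde\varepsilon_k\le\varepsilon\int_0^\gamma(\gamma/s)^{1/p}\,ds=\frac p{p-1}\gamma\varepsilon.$$

Since $t_k\le p\,b_{N+1-k}$, (16) follows. Under (8), with the stated choice, the right-hand side of (16) is at most

$$\Delta_{\rm opt}/2+32\,\kappa\,\Delta_{\rm opt}\,S(\Delta_{\rm opt}/4)\le\Delta_{\rm opt}.\qquad ■$$

One special case will be used later. Let $m=\lceil\ln(4D/\Delta_{\rm opt})\rceil$. For $j=0,\dots,m-1$, make $N_j$ evaluations with error $\exp(j)\Delta_{\rm opt}/4$, and give each of them the weight $b_i=1/N_j$. These weights cover the schedule at level $\Delta_{\rm opt}/4$, and $\sum b_i^2=\sum1/N_j$. By (16) with $p=2$, the test (5) is reached whenever

$$\sum_{j=0}^{m-1}\frac1{N_j}\le\frac1{16\kappa}.\tag{17}$$

## 4 Necessity of the Condition

We shall build a dual function (3) whose primal objective $q$ is a sum of terms, one for each level of precision. The term for a given level is too small to matter in less accurate evaluations. More accurate evaluations uncover it one coordinate at a time. We first construct these terms.

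Fix $\delta\in(0,1/4]$. Let $M\ge1$ be the largest power of two not exceeding $1/(16\delta^2)$, so that

$$\sqrt M\,\delta\le1/4,\qquad 1/M<32\,\delta^2.\tag{18}$$

For $j\ge1$, put $M_j:=2^{\lfloor j/2\rfloor}M$. Let $\Pi_j$ be the set of partitions of $\{1,\dots,M_j\}$ into intervals that result from at most $j-1$ successive halvings of an interval. Each such partition has at most $j$ intervals. Also,

$$|\Pi_j|\le4^{j-1}.\tag{19}$$

Indeed, list the nodes of the bisection tree in preorder, writing 1 for a halved interval and 0 for a leaf. Pad the word with zeros to length $2j-1$. The result determines the partition and always ends in 0.

For $\pi\in\Pi_j$, set $a_i^\pi:=2^{1-\beta}$ if $i$ lies in the $\beta$-th interval of $\pi$ from the left, and $a_i^\pi:=0$ if $i>M_j$. For a nonnegative sequence $u=(u_1,u_2,\dots)$ with finite support, define

$$T_i^\pi(u):=a_i^\pi+\sum_{i'<i}a_{i'}^\pi u_{i'},\qquad G_\pi(u):=\min_{i\ge1}T_i^\pi(u),\qquad G_j(u):=\frac1{|\Pi_j|}\sum_{\pi\in\Pi_j}G_\pi(u).$$

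For $r\ge1$, we write

$$u^{[r]}:=(u_1,\dots,u_{r-1},1,0,0,\dots).$$

The next lemma says that one entry equal to 1 gains as much as any continuation of the sequence could.

**Lemma 4** *The function $G_j$ is continuous and concave, takes values in $[0,1]$, and vanishes at $0$. For every $u$, $r$ and $\pi\in\Pi_j$,*

$$G_\pi(u^{[r]})\ge\min_{i\le r}T_i^\pi(u)\ge G_\pi(u).\tag{20}$$

*In particular, $G_j(u^{[r]})\ge G_j(u)$.*

**Proof.** For $i>M_j$, all the $T_i^\pi(u)$ equal $\sum_{i'}a^\pi_{i'}u_{i'}$. So $G_\pi$ is a minimum of finitely many affine functions, each nonnegative for $u\geq 0$, and $G_\pi(0)=0$. Also, $G_\pi\le T_1^\pi=1$.

If $i\le r$, then $T_i^\pi(u^{[r]})=T_i^\pi(u)$. If $i>r$, then $T_i^\pi(u^{[r]})=a_i^\pi+T_r^\pi(u)\ge T_r^\pi(u)$. This proves (20). ■

A sequence of small norm can come close to this gain only if it is long enough.

**Lemma 5** *Let $u\ge0$ be supported in $\{1,\dots,r\}$, with $\|u\|\le\delta$. Suppose that*

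$$G_j(u^{[r]})-G_j(u)<4\cdot8^{-j}.\tag{21}$$

*Then*

$$j\le55\,r^{1/3}\Big(\sum_iu_i^{3/2}\Big)^{2/3}+4\,(r/M)^{1/3}\chi(r),\tag{22}$$

*where $\chi(r)=1$ if $r>M$ and $\chi(r)=0$ otherwise. If $j=1$, then $r>M$.*

**Proof.** Suppose first that $r>M_j$. Then $r>M$. Since $2i+1\le4\cdot2^{i/3}$ for every integer $i\ge0$, we have $j\le4(M_j/M)^{1/3}$, and (22) holds.

Now let $r\le M_j$. Call an interval $I$ *heavy* if $\sum_{i\in I}u_i>1/4$. By (18) and the Cauchy–Schwarz inequality, no interval of length at most $M$ is heavy.

We claim that every $\pi\in\Pi_j$ has a heavy interval. Suppose that some $\pi$ has none. The coefficients $a_i^\pi$ are halved from each interval to the next, so for $i\le r$,

$$\sum_{i'\ge i}a_{i'}^\pi u_{i'}\le\frac14\,a_i^\pi\Big(1+\frac12+\frac14+\cdots\Big)=\frac{a_i^\pi}2.$$

It follows that

$$T_i^\pi(u)\ge\sum_{i'}a_{i'}^\pi u_{i'}+\frac{a_i^\pi}2\ge G_\pi(u)+2^{-j},\qquad i\le r.$$

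By (20), $G_\pi(u^{[r]})-G_\pi(u)\ge2^{-j}$, and the corresponding difference for every other partition is nonnegative. By (19), this contradicts (21), which proves the claim.

For $j=1$ the claim cannot hold, because the only partition consists of one interval of length $M$. So $j=1$ forces $r>M_1=M$.

For general $j$, start from $\{1,\dots,M_j\}$ and halve heavy intervals until none is left. By the claim, this takes at least $j$ halvings. Thus there are at least $j$ heavy dyadic intervals. Those of length at least $r$ must begin at 1, and their lengths are powers of two in $(M,M_j]$, so there are at most $\lfloor j/2\rfloor$ of them. Hence at least $j/2$ heavy dyadic intervals have length less than $r$.

Put $Y:=\sum_iu_i^{3/2}$, and fix a length $\lambda<r$. At most $2r/\lambda$ dyadic intervals of length $\lambda$ meet the support of $u$. By Hölder's inequality, a heavy one satisfies $\sum_{i\in I}u_i^{3/2}\ge1/(8\sqrt\lambda)$. So the number of heavy intervals of this length is at most

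$$\min\{2r/\lambda,\ 8\sqrt\lambda\,Y\}.$$

The two bounds coincide at $\lambda=(r/(4Y))^{2/3}$, where they equal $2^{7/3}r^{1/3}Y^{2/3}$. Summing the two geometric series over the powers of two on either side of this point, we get

$$\frac j2\le\Big(2+\frac1{1-2^{-1/2}}\Big)2^{7/3}r^{1/3}Y^{2/3}\le27.5\,r^{1/3}Y^{2/3}.$$

This gives (22). ■

We state the lower bound for two separate tolerances. A point satisfying (5) meets its requirement with $\varepsilon=\Delta_{\rm opt}$ and $\delta=\sqrt{2\gamma\Delta_{\rm opt}}$.

**Theorem 6** *Let $0<\delta\le L/5$ and $0<\varepsilon\le D/8$. Consider a deterministic method in $\mathbb R^n$ which may choose its points and errors adaptively. Suppose that, for every $f\in\mathcal F$ and all answers satisfying (4), it stops after at most $n/2-1$ evaluations and returns a point $x$ such that $\partial_\varepsilon f(x)$ contains a vector of norm at most $\delta$.*

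*Then there are a function $f\in\mathcal F$ of the form (3) and answers satisfying (4) for which the method makes at least $L^2/(50\delta^2)$ evaluations with error less than $8\varepsilon$, and its schedule satisfies*

$$S(8\varepsilon)\le(500\,\delta/L)^2.\tag{23}$$

*In particular, under (7), every admissible method satisfies (9) on some problem of the form (3).*

**Proof.** Rescaling the variable multiplies $L$ and $\delta$ by the same factor and does not affect the errors. So we may assume that $L=5/4$ and $\delta\le1/4$. Let

$$m:=\lfloor\log_8(D/\varepsilon)\rfloor\ge1,\qquad s_j:=8^j\varepsilon,\quad j=1,\dots,m.$$

*The answers.* When the method makes its $k$-th request $(z^k,\tilde\varepsilon_k)$, choose a unit vector $v^k$ orthogonal to $z^1,\dots,z^k$ and to $v^1,\dots,v^{k-1}$.

For a nonnegative sequence $\xi$ indexed by the requests, let $\xi^{(j)}$ list, in their original order, the entries $\xi_k$ for which $\tilde\varepsilon_k<s_j$, followed by zeros. Define

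$$q(\xi):=\frac12\sum_{j=1}^ms_j\,G_j(\xi^{(j)}),\qquad h(\xi):=\sum_k\xi_kv^k,\qquad l_\xi(x):=q(\xi)+\langle x,h(\xi)\rangle.$$

Let $W_0:=\{0\}$, and for $k\ge1$ let

$$W_k:=\Big\{(\xi_1,\dots,\xi_{k-1},1,0,0,\dots)\ \Big|\ \xi_i\ge0,\ \sum_{i<k}\xi_i^2\le\delta^2\Big\}.$$

Put $P_k:=W_0\cup\dots\cup W_k$. For $\xi\in P_k$, the function $l_\xi$ is determined by the first $k$ requests. We answer the $k$-th request with $\tilde f=l_\xi(z^k)$ and $y=h(\xi)$, where $\xi$ maximizes $l_\xi(z^k)$ over the compact set $P_k$.

Suppose that the method stops after $N\le n/2-1$ evaluations and returns $x$. Treat $x$ as one more request, with $z^{N+1}:=x$ and $\tilde\varepsilon_{N+1}:=0$, and choose $v^{N+1}$ as above. This is possible because $2N+1<n$. Set

$$P:=P_{N+1},\qquad f:=\max_{\xi\in P}l_\xi.$$

This function has the form (3). It is nonnegative because $l_0\equiv0$. It is Lipschitz with constant $\sqrt{1+\delta^2}\le L$. Finally, $f(0)\le\frac12\sum_js_j\le s_m\le D$. So $f\in\mathcal F$.

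*The answers are valid.* Each of them is an affine minorant of $f$, so only the first inequality in (4) needs proof. Fix $k\le N$ and take $\xi\in W_{k'}$ with $k'>k$. Then $\xi^{[k]}\in W_k$. Since $\langle v^i,z^k\rangle=0$ for $i\ge k$,

$$l_\xi(z^k)-l_{\xi^{[k]}}(z^k)=q(\xi)-q(\xi^{[k]}).$$

Consider the contribution of level $j$ to the right-hand side.

- If $\tilde\varepsilon_k<s_j$, then the index $k$ occupies some position $r$ in $\xi^{(j)}$, and $(\xi^{[k]})^{(j)}=(\xi^{(j)})^{[r]}$. By Lemma 4, the contribution is nonpositive.
- If $s_j\le\tilde\varepsilon_k$, the contribution is at most $s_j/2$.

The levels of the second kind together contribute at most $\frac47\tilde\varepsilon_k$. Hence $f(z^k)\le\max_{\xi\in P_k}l_\xi(z^k)+\tilde\varepsilon_k$, as required.

The same construction shows that the method does stop in time. Otherwise, we could interrupt it after $\lfloor n/2\rfloor-1$ evaluations and take $x=0$. This would give a function in $\mathcal F$ and valid answers for which it exceeds its bound.

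*The returned point.* By assumption, there is $d\in\partial_\varepsilon f(x)$ with $\|d\|\le\delta$. Let $\hat P$ be the convex hull of $P$. By the definition of $\partial_\varepsilon f(x)$,

$$f(x)-\varepsilon-\langle d,x\rangle\le\inf_\zeta\{f(\zeta)-\langle d,\zeta\rangle\}\le\inf_\zeta\max_{\xi\in\hat P}\{q(\xi)+\langle\zeta,h(\xi)-d\rangle\}.$$

The set $\hat P$ is compact and convex. The last expression in braces is continuous and concave in $\xi$, and affine in $\zeta$. By the minimax theorem [19], the infimum and the maximum can be interchanged. The left-hand side is finite, so there is $\xi\in\hat P$ with

$$h(\xi)=d,\qquad f(x)\le l_\xi(x)+\varepsilon.$$

Here $\xi\ge0$ and $\|\xi\|=\|d\|\le\delta$, so $\xi^{[N+1]}\in W_{N+1}$. Using $\langle v^{N+1},x\rangle=0$, we obtain

$$q(\xi^{[N+1]})-q(\xi)=l_{\xi^{[N+1]}}(x)-l_\xi(x)\le f(x)-l_\xi(x)\le\varepsilon.\tag{24}$$

The index $N+1$ belongs to every level. At level $j$ it occupies the last position,

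$$r_j:=1+|\{k\le N\mid\tilde\varepsilon_k<s_j\}|.$$

By Lemma 4, every level contributes a nonnegative amount to the left-hand side of (24). A level at which (21) failed for $u=\xi^{(j)}$ and $r=r_j$ would contribute at least $\frac12s_j\cdot4\cdot8^{-j}=2\varepsilon$. So Lemma 5 applies *at every level, with the same $\xi$*.

For $j=1$, it gives $r_1>M$. Thus at least $M$ evaluations have error less than $8\varepsilon$. By (18), $M>1/(32\delta^2)=L^2/(50\delta^2)$, which proves the first assertion.

*Combining the levels.* Arrange the evaluations by increasing error. Let $\omega_1:=\xi_{N+1}$, let $\omega_{i+1}$ be the entry of $\xi$ belonging to the $i$-th evaluation in this order, and let $\omega_i:=0$ for $i>N+1$. Then $\sum\omega_i^2\le\delta^2$.

For $i\ge1$, put $j(i):=\lfloor\log_8(\eta_i/\varepsilon)\rfloor$ if $\eta_i\ge8\varepsilon$, and $j(i):=0$ otherwise. Then

$$j(i)\le m,\qquad \ln_+\frac{\eta_i}{8\varepsilon}\le j(i)\ln8.\tag{25}$$

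If $j=j(i)\ge1$, then $s_j\le\eta_i$, so every evaluation with error less than $s_j$ is among the first $i-1$ in our order. Hence $r_j\le i$, and the entries of $\xi^{(j)}$ are among $\omega_1,\dots,\omega_i$. Therefore (22) gives

$$\frac{j(i)}i\le55\Big(\frac1i\sum_{r\le i}\omega_r^{3/2}\Big)^{2/3}+4M^{-1/3}i^{-2/3}\chi(i),$$

which also holds trivially when $j(i)=0$.

By the first inequality in (10), with exponent $4/3$,

$$\sum_i\Big(\frac1i\sum_{r\le i}\omega_r^{3/2}\Big)^{4/3}\le4^{4/3}\delta^2.$$

By (18),

$$16M^{-2/3}\sum_{i>M}i^{-4/3}\le48/M\le1536\,\delta^2.$$

The triangle inequality in $\ell^2$ and (25) now yield

$$\sqrt{S(8\varepsilon)}\le\ln8\,\big(55\cdot4^{2/3}+\sqrt{1536}\big)\,\delta\le400\,\delta=500\,\delta/L.$$

This is (23).

For the last assertion, take $\varepsilon=\Delta_{\rm opt}$ and $\delta^2=2\gamma\Delta_{\rm opt}=2L^2/\kappa$. By (7), these satisfy the hypotheses. It remains to choose $n\geq 2\bar N+2$, where $\bar N$ is the method's bound on its number of evaluations. ■

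## 5 The Cost of Precision

In this section (7) is assumed, and we abbreviate $\Delta=\Delta_{\rm opt}$.

Suppose that an evaluation with error $s$ costs $c(s)\ge0$, where $c$ is nonincreasing and is finite for $s>0$. Put

$$H(a):=\int_a^D\sqrt{c(s)}\,\frac{ds}s.$$

**Corollary 7** *The infimum $C^*$, over admissible methods, of the worst-case total cost satisfies*

$$\frac{\kappa}{2\cdot10^6}\,H(8\Delta)^2\le C^*\le33\,\kappa\,H(\Delta/11)^2.$$

**Proof.** Take a run on which (9) holds, and discard the evaluations with error $D$ or more. Let $b_i$ be the cover from Lemma 2 at level $\varepsilon=8\Delta$. By (11) and the monotonicity of $c$,

$$H(8\Delta)\le\sum_i\int_{B_{i-1}}^{B_i}\sqrt{c(\varepsilon\exp\tau)}\,d\tau\le\sum_ib_i\sqrt{c(\eta_i)}\le\Big(4S(8\Delta)\sum_ic(\eta_i)\Big)^{1/2},$$

where the sums run over the retained evaluations. With (9), this gives the lower bound.

For the upper bound we use (17). Let $c_j:=c(\exp(j)\Delta/4)$ and $\Sigma:=\sum_{j=0}^{m-1}\sqrt{c_j}$, with $m$ as in (17). Choose

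$$N_j:=\lceil32\kappa\Sigma/\sqrt{c_j}\rceil\ \text{ if }c_j>0,\qquad N_j:=\lceil32\kappa m\rceil\ \text{ if }c_j=0.$$

Then (17) holds. The total cost is at most $32\kappa\Sigma^2+\sum_jc_j\le33\kappa\Sigma^2$. Since $c$ is nonincreasing and $4\exp(1)<11$, we have $\Sigma\le H(\Delta/11)$. ■

The two bounds have the same order whenever $c(\Delta/11)$ is within a constant factor of $c(16\Delta)$. For example, if (3) is solved by a linearly convergent inner method, so that $c(s)=1+\ln_+(D/s)$, then $C^*$ is of order $\kappa\ln^3(D/\Delta)$. If $c(s)=s^{-\alpha}$ with $\alpha>0$, then $C^*$ is of order $\kappa\Delta^{-\alpha}$, with constants depending on $\alpha$. In the latter case the initial gap $D$ does not affect the order of the cost.

Now let $\nu(s)$ denote the number of evaluations with error at most $s$.

**Corollary 8** *The following statements hold, with absolute constants.*

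1. *For each fixed $s\in[16\Delta,D)$, the least worst-case value of $\nu(s)$ among admissible methods is of order $\kappa\ln^2(s/\Delta)$.*

2. *The infimum of the numbers $\rho$ for which one admissible method guarantees*
$$\nu(s)\le\rho\,\kappa\ln^2(s/\Delta)\qquad\forall\,s\in[16\Delta,D)\tag{26}$$
*is of order $\ln\ln(D/\Delta)$.*

**Proof.** The first statement is Corollary 7, with $c$ equal to 1 on $[0,s]$ and to 0 elsewhere.

For the second, note that for $s<D$ we have $\eta_i>s$ exactly when $i>\nu(s)$. Also, $\sum_{i>\nu}i^{-2}\ge1/(1+\nu)$. Hence

$$S(\varepsilon)=\int_\varepsilon^D2\ln\frac s\varepsilon\sum_{i>\nu(s)}\frac1{i^2}\ \frac{ds}s\ \ge\ 2\int_\varepsilon^D\frac{\ln(s/\varepsilon)}{1+\nu(s)}\,\frac{ds}s.$$

Suppose that (26) is guaranteed, and take a run on which (9) holds. For $s\ge16\Delta$, we have $\nu(s)\ge1$ and $\ln(s/(8\Delta))\ge\frac14\ln(s/\Delta)$. Therefore

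$$5\cdot10^5\ge\kappa\,S(8\Delta)\ge\frac1{4\rho}\int_{16\Delta}^D\frac{ds}{s\ln(s/\Delta)}=\frac1{4\rho}\,\ln\frac{\ln(D/\Delta)}{\ln16}.$$

Since $D\ge32\Delta$, this is the required lower bound for $\rho$.

Conversely, with $m$ as in (17), let

$$\Lambda:=\sum_{j=0}^{m-1}\frac1{j+1}\le1+\ln m,\qquad N_j:=\lceil16\kappa\Lambda(j+1)\rceil.$$

Then (17) holds. Moreover, $\nu(s)$ is the sum of the $N_j$ over $j\le\ln(4s/\Delta)$, which is $O(\kappa\Lambda\ln^2(s/\Delta))$. ■

We close by reading the results as a statement about stability, in which the errors are given and the tolerance is sought. For a schedule with at least one error below $D$, put

$$V:=\min\Big\{\varepsilon+\frac{L^2}\gamma S(\varepsilon)\ \Big|\ \eta_1\le\varepsilon\le D,\ \varepsilon>0\Big\}.$$

By Theorem 3 with $p=2$, Algorithm 2.1 guarantees (5) with the tolerance $32V$. In the other direction, suppose that a deterministic method uses these evaluations, or some of them, in any order, and guarantees (5) in every dimension with a tolerance satisfying (7). Omitting evaluations cannot decrease $\eta_1$ or $S$, so (9) gives

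$$\Delta_{\rm opt}\ge V/(8+5\cdot10^5).$$

Within the range (7), the single number $V$ therefore determines, up to an absolute factor, the tolerance that a given supply of inexact evaluations can guarantee. We have not proved the corresponding lower bounds for randomized methods, or in dimensions that are small compared with the number of evaluations.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically. arXiv:1801.02982, 2018.

[2] A. Astorino, A. Frangioni, A. Fuduli, and E. Gorgone. A nonmonotone proximal bundle method with (potentially) continuous step decisions. *SIAM Journal on Optimization*, 23:1784–1809, 2013.

[3] M.Sh. Birman and M.Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR–Sbornik*, 2:295–317, 1967.

[4] D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

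[5] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM Journal on Optimization*, 33:424–454, 2023.

[6] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. arXiv:1902.04686, 2019.

[7] M.B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

[8] G.H. Hardy, J.E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms*. Springer, Berlin, 1993.

[10] K.C. Kiwiel. Approximations in proximal bundle methods and decomposition of convex programs. *Journal of Optimization Theory and Applications*, 84:529–548, 1995.

[11] K.C. Kiwiel. Efficiency of proximal bundle methods. *Journal of Optimization Theory and Applications*, 104:589–603, 2000.

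[12] K.C. Kiwiel. A proximal bundle method with approximate subgradient linearizations. *SIAM Journal on Optimization*, 16:1007–1023, 2006.

[13] J. Liang and R.D.C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. *SIAM Journal on Optimization*, 31:2955–2986, 2021.

[14] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[15] Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165:917–940, 2015.

[16] W. de Oliveira and C. Sagastizábal. Level bundle methods for oracles with on-demand accuracy. *Optimization Methods and Software*, 29:1180–1209, 2014.

[17] W. de Oliveira, C. Sagastizábal, and C. Lemaréchal. Convex proximal bundle methods in depth: a unified analysis for inexact oracles. *Mathematical Programming*, 148:241–277, 2014.

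[18] A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[19] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[20] M.V. Solodov. On approximations with finite precision in bundle methods for nonsmooth optimization. *Journal of Optimization Theory and Applications*, 119:151–165, 2003.

[21] G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle-based methods. *Optimization Methods and Software*, 39, 2024.
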